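# How Much Link-State Information Does QoS Routing Need in High-Bandwidth Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine, up to constant factors, the tradeoff between link-state signaling and revenue in a large loss network with alternate routing. The topology is fixed, the demand is known, and capacities and arrival rates grow in proportion to $c$. Holding times have a hazard rate of bounded variation and a finite moment of order greater than one. Loss is measured against the fluid linear program. Suppose that the value of this program is differentiable in the demand, as it is generically, and that some class both pays a positive price and keeps a positive surplus. We show that with $m$ messages per unit time the loss can be held to order
$$\log c+\sqrt{\frac{c}{m+c^{1/3}}}.$$
This order is optimal, even for messages of unlimited size, if blocked requests carry a cost or if such a class has only one cheapest path. In particular, sources that see only whether their own requests are blocked can achieve a loss of order $c^{1/3}$, while every static proportional scheme loses at least order $c^{1/2}$.

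## 1 Introduction

A source that routes calls with bandwidth guarantees would like to know how much capacity is free on each link. That quantity changes with every arrival and departure, so keeping the sources informed is expensive. How much revenue a given amount of signaling can buy is a basic design question in Quality of Service (QoS) routing. It has been studied mainly by simulation [2, 3].

Lin and Shroff [1] begin from this tradeoff and note how hard it is to analyze. Their response is to avoid it. They route calls with fixed probabilities obtained from a linear program, and in a network of scale $c$ they lose $O(\sqrt c)$ revenue per unit time without any real-time information. With complete information, a loss of order $\log c$ is possible in overloaded networks with fixed routes [4]. This leaves open what happens between the two extremes, and whether $\sqrt c$ is really the price of having no link-state updates.

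We answer both questions. The conditions are those in the abstract, stated precisely in Theorem 1. Under them, the best possible loss has the following order.

| Messages per unit time | Optimal loss |
|---|---|
| $0\le m\le c^{1/3}$ | $c^{1/3}$ |
| $c^{1/3}\le m\le c/\log^2c$ | $\sqrt{c/m}$ |
| $m\ge c/\log^2c$ | $\log c$ |

The result has three consequences.

(1) *Localized routing improves on static routing by a power of $c$.* In our scheme, each source tilts its routing probabilities slightly toward higher revenue and backs off briefly when one of its requests is blocked. It is never told which link blocked the request. The loss is $O(c^{1/3})$.

(2) *Infrequent updates do not improve the order of the loss.* Up to $c^{1/3}$ messages per unit time gain at most a constant factor, even if each message gives every source the entire history of the network.

(3) *Beyond that rate, threshold-triggered updates are order optimal.* They match complete information, in order, with $O(1/\log^2c)$ messages per call.

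### 1.1 Related Work

The fluid bound and the asymptotic optimality of static schemes are classical; see [1, 5]. Xie, Gurvich and Küçükyavuz [4] prove that the loss is $\Theta(\log c)$ in overloaded Markovian networks with fixed routes. Our $\log c$ lower bound is an adaptation of theirs. Bray [6] studies the value of information about the future in a single-link model. Both papers assume that the current state is known.

Routing from blocking feedback is an old idea. It underlies Dynamic Alternative Routing [7] and the localized scheme of Nelakuditi, Zhang, Tsang and Du [8], whose simulations show it to be a viable alternative to link-state routing. Lin and Ross [9] study a single gatekeeper that sees blocked customers but not departures. The form of our back-off rule is inspired by the primal congestion control algorithm of Kelly, Maulloo and Tan [10]. We know of no earlier result that gives the optimal order of the loss for localized routing.

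The inverse-square relation between accuracy and the rate of triggered messages is familiar from event-based sampling [11]. Mendelson and Kuang [12] use it for load balancing. In our problem the lower bound must cover all schemes, and it must account for the information carried by blocked calls. That information is the source of the exponent $1/3$.

Our proofs use two further known devices: perturbed Lyapunov functions [13], and the control of gradients by entropy production [14].

Section 2 gives the model and the main theorem. Section 3 constructs the two schemes, Section 4 discusses their implementation, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 The Cost of Limited Information in Large Networks

### 2.1 The Model

We use the multi-class loss network of [1]. Link $l$ has capacity $cR^l>0$. Calls of class $i$ arrive as a Poisson process of rate $c\lambda_i>0$. Each needs a positive integer bandwidth $r_i$ and earns $v_i>0$ per unit time while it is carried. Holding times are independent, with distribution $G_i$ and mean $1/\mu_i$, and they are not known in advance. Put $\rho_i=\lambda_i/\mu_i$, $\bar G_i=1-G_i$ and $\bar r=\max_i r_i$. We assume throughout:

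**(H)** Each $G_i$ has a right-continuous hazard rate $h_i$ of bounded variation on $[0,\infty)$, and a finite moment of some order greater than one.

This includes the exponential, Erlang, hyperexponential and lognormal distributions, and Pareto distributions with finite mean.

Each class has its own source and a finite set of paths. We write $p\in i$ if path $p$ belongs to class $i$, and then put $v_p=v_i$. Let $a_{lp}=r_i$ if $p$ uses link $l$, and $a_{lp}=0$ otherwise. Let $n_p(t)$ be the number of calls on $p$. The free capacity of link $l$ is
$$Z_l=cR^l-\sum_pa_{lp}n_p .$$

The network starts empty. When a call arrives, its source either declines it or requests one path $p$. The request is *blocked*, and the call is lost, if $Z_l<a_{lp}$ for some $l$.

**Information.** The sources know the parameters, and they share a clock and a random seed. A source observes its own arrivals and departures, and whether its own requests are blocked. Everything else must come from *messages*. A message may be sent at any stopping time of the complete history of the network, and it reveals that history to all sources.

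A *scheme* consists of the message times and, for each source, a rule that maps its observations to decisions. Its message rate is the upper limit of the expected number of messages per unit time. This generous definition strengthens the lower bound. The messages in our own schemes carry only the free capacity of one link.

**Performance.** The upper bound of [1] is $cJ_{ub}$, where
$$J_{ub}=\max\Big\{\sum_pv_px_p:\ \sum_pa_{lp}x_p\le R^l\ \ \forall l,\quad \sum_{p\in i}x_p\le\rho_i\ \ \forall i,\quad x\ge0\Big\}.\tag{1}$$
Let $f\ge0$ be a fixed charge for each blocked request, representing the wasted set-up effort. The choice $f=0$ gives the revenue objective of [1]. The *loss* of a scheme is
$$\Gamma=\limsup_{t\to\infty}\frac1t\,\mathbf E\Big[\int_0^t\Big(cJ_{ub}-\sum_pv_pn_p(t')\Big)dt'+f\cdot\#\{\text{requests blocked by time }t\}\Big].$$
Let $\Gamma^*(c,m)$ be the infimum of $\Gamma$ over schemes with message rate at most $m$.

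### 2.2 The Optimal Tradeoff

Let $(q,s)$ be an optimal dual solution of (1). Here $q^l$ is the implicit cost of link $l$, and $\pi_p=\sum_la_{lp}q^l$ is the cost of path $p$. The *surplus* of class $i$ is $s_i=(v_i-\min_{p\in i}\pi_p)^+$.

Call class $i$ *contested* if $0<s_i<v_i$ for some optimal dual solution. Such a class should be admitted in full, but it must use scarce capacity. The simplest example is the premium class on an overloaded link that has room for all premium traffic.

The optimal vectors $s$ are the supergradients of $J_{ub}$ as a function of $\rho$. Hence $s$ is unique exactly when $J_{ub}$ is differentiable at $\rho$. This holds for all $\rho$ outside a finite union of hyperplanes.

Throughout, $C$ and $\kappa$ denote positive constants that do not depend on $c$ or $m$.

**Theorem 1.** *Assume (H), and suppose that there is a contested class. The following hold for all sufficiently large $c$ and all $m\ge0$.*

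*(a) If $s$ is unique, then*
$$\Gamma^*(c,m)\le C\Big(\log c+\sqrt{c/(m+c^{1/3})}\Big).$$

*(b) If $f>0$, or if under some optimal dual solution a contested class has exactly one cheapest path, then*
$$\Gamma^*(c,m)\ge\kappa\Big(\log c+\sqrt{c/(m+c^{1/3})}\Big).$$

*(c) If $s$ is not unique, then $\kappa\sqrt c\le\Gamma^*(c,m)\le C\sqrt c$.*

*(d) Every static scheme, that is, every scheme with fixed routing probabilities, has $\Gamma\ge\kappa\sqrt c$.*

The condition in (b) holds in particular for every network with fixed routes. Part (c) shows that (a) needs its hypothesis.

The idea behind (b) is as follows. A scheme with loss $\Gamma$ must admit almost all calls of a contested class while leaving only $O(\Gamma)$ valuable capacity idle. The occupancy of that class moves by order $\Gamma$ in a time of order $\Gamma^2/c$, and the other sources must compensate. They therefore need news at a rate of order $c/\Gamma^2$. News comes either from messages, at rate $m$, or from blocking, at rate $O(\Gamma)$. Thus $\Gamma^2(m+\Gamma)\ge\kappa c$. Appendix A proves (b)–(d).

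## 3 Two Schemes That Attain the Bound

In this section $s$ is unique and a contested class exists.

### 3.1 Perturbing the Static Scheme

By the Goldman–Tucker theorem, (1) has a strictly complementary primal-dual solution $x^*,(q,s)$. Let
$$S=\{p:x_p^*>0\},\qquad B=\{l:q^l>0\}.$$
The links in $B$ are tight and all others are slack. The demand constraint of class $i$ is tight exactly when $s_i>0$. The set $B$ is nonempty because there is a contested class.

We use only the paths in $S$. Let $A$ be the $B\times S$ matrix $(a_{lp})$, with rows $a_l$. In this section and in Appendices B–D, $Z$ denotes $(Z_l)_{l\in B}$. Thus $Z=A(cx^*-n)$.

**Lemma 2.** *There are subspaces $\mathcal V_i\subset\mathbf R^{S}$, supported on the paths of class $i$, with two properties. If $s_i>0$, the coordinates of each vector in $\mathcal V_i$ sum to zero. The matrix $A$ maps $\mathcal V=\bigoplus_i\mathcal V_i$ bijectively onto the range of $A$.*

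**Proof:** Let $\mathcal W$ consist of all $\xi\in\mathbf R^S$ with $\sum_{p\in i}\xi_p=0$ whenever $s_i>0$. Suppose that $A\mathcal W$ is smaller than the range of $A$. Then there is $q'\in\mathbf R^B$ such that $A^Tq'$ is nonzero and orthogonal to $\mathcal W$. So $(A^Tq')_p=s_i'$ for $p\in i$, where $s'\ne0$ and $s_i'=0$ whenever $s_i=0$.

By strict complementarity, $(q+\epsilon q',s-\epsilon s')$ is dual optimal for small $\epsilon$. This contradicts the uniqueness of $s$, so $A\mathcal W$ is the whole range. Now $\mathcal W$ is spanned by vectors each supported on one class. Select among them vectors whose images form a basis of the range. *Q.E.D.*

We fix the following notation.

- $\Pi$ is the orthogonal projection onto $\mathcal V$. It acts on each class separately.
- $A^+:\mathbf R^B\to\mathcal V$ is a linear map such that $A^+A$ is the identity on $\mathcal V$.
- $y=A^+Z$, so that $Ay=Z$.
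- $d=A^+A\mathbf 1$, so that $\langle a_l,d\rangle=\langle a_l,\mathbf 1\rangle\ge1$ for $l\in B$.
- $\nu_p=\mu_ix_p^*$ for $p\in i$, and $e_p$ is the $p$-th unit vector.

Both schemes request path $p\in i$ with probability
$$(\nu_p+\zeta_p(t-))/\lambda_i,\qquad\zeta(t)\in\mathcal V.\tag{2}$$
For small $\zeta$ these are valid probabilities, and a class with $s_i>0$ is never declined. The choice $\zeta=0$ is the static scheme of [1].

To avoid questions of long-run stability, we restart the schemes periodically. Choose $t_0=c^{k_0}$, with $k_0\ge 1$ so large that $\bar G_i(t_0)$ and $\int_{t_0}^\infty\bar G_i$ are at most $1/c$ for all $i$. Let $t_1=\lceil c^2t_0\rceil$. In its own time coordinate, each *epoch* has three phases:

- On $[-2t_0,-t_0)$, decline all calls.
- On $[-t_0,0)$, request $p$ with probability $(1-c^{-0.4})\nu_p/\lambda_i$.
- On $[0,t_1)$, use (2).

The first two phases occupy a fraction $O(c^{-2})$ of the time.

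### 3.2 A Localized Scheme

Let $\tau=c^{1/3}$, and let $\varepsilon$ and $\delta$ be small constants. Source $i$ keeps a back-off vector $u_i$ in the ball $U_i=\{u_i\in\mathcal V_i:|u_i|\le\varepsilon\}$, with $u_i(0)=0$. Let $u=\sum_iu_i$.

**Algorithm $\mathcal B$:**

- B1) Use $\zeta=\Pi v/\tau-u$ in (2).
- B2) Between blocked requests, let $du_i/dt=-(c/\tau)u_i$.
- B3) When a request on $p\in i$ is blocked, replace $u_i$ by the point of $U_i$ nearest to $u_i+\delta\,\Pi e_p/(\nu_p+\zeta_p)$.

Each source can carry out these steps alone.

**Proposition 3.** *For suitable constants $\varepsilon$ and $\delta$, Algorithm $\mathcal B$ sends no messages and has $\Gamma\le Cc^{1/3}$.*

The term $\Pi v/\tau$ pushes the network toward its capacity constraints, and each blocked request moves it back by order $\tau$ calls. At equilibrium the free capacity is of order $\tau$ and the blocking rate is of order $c/\tau^2$. These two costs balance at $\tau=c^{1/3}$.

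The difficulty is that the sources react separately, with a lag, to blocking that may come from several links at once. The key fact is that the *average* blocking vector nevertheless lies close to the cone generated by the rows $a_l$ of the nearly full links. The sources thus perform an approximate projected gradient ascent on (1). The proof is in Appendices B and C.

### 3.3 A Scheme with Triggered Updates

Choose $K\ge1$ with $|A^+z|\le K\max_l|z_l|$ for all $z$, and let $M=2+5K\max_l|a_l|$. Let $\varepsilon$ be a small constant and $\Delta$ a threshold.

**Algorithm $\mathcal T$:**

- T1) Each link $l\in B$ advertises $Z_l$ at time $0$, and whenever $Z_l$ differs from its last advertised value $\hat Z_l$ by at least $\Delta$.
- T2) Each source computes $\hat x=A^+\hat Z-M\Delta d$ and uses
$$\zeta=\varepsilon\Big(\frac{\hat x}{|\hat x|}-\frac d{4|d|}\Big)\mathbb 1\{|\hat x|\ge4K\Delta\}.$$

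**Proposition 4.** *There are constants $C_1,C_2$ such that, for $C_1\log c\le\Delta\le c^{1/3}$, Algorithm $\mathcal T$ has $\Gamma\le C\Delta$ and message rate at most $C_2c/\Delta^2$.*

The proof is in Appendix D. To obtain Theorem 1(a), let $\Delta=\max\{C_1\log c,\sqrt{C_2c/m}\}$. Use Algorithm $\mathcal T$ if $\Delta\le c^{1/3}$, and Algorithm $\mathcal B$ otherwise.

## 4 Implementational Issues

Neither scheme needs per-call state. Algorithm $\mathcal B$ stores one number per path, and the effect of a blocked request fades within a time of order $c^{-2/3}$.

Both schemes take the solution of (1) as given. They are therefore fast corrections to a static operating point, and they complement the slow optimization developed in [1].

Our analysis assumes that messages and rejections arrive instantly. We use the periodic restart in the proofs and have not shown that it can be omitted. The constants are not optimized, and the results give no numerical guarantee at a particular link size.

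## 5 Conclusion and Future Work

Under the conditions of Theorem 1(a) and (b), we have found the order of the optimal loss at every signaling rate. Blocked calls alone reduce it from $c^{1/2}$ to $c^{1/3}$. Link-state updates improve the order only when their rate exceeds $c^{1/3}$.

Several questions remain. (1) If $f=0$ and every contested class has several cheapest paths, our upper bound still holds, but we do not prove that it is tight. (2) It would be useful to learn the demand within the same message budget. (3) Propagation delay should introduce a further term into the tradeoff.

## Appendix

## A Proof of Theorem 1(b)–(d)

### A.1 Preliminaries

Fix a scheme, and an optimal dual solution with a contested class $i$. Let $\pi=v_i-s_i>0$ be the cost of its cheapest paths. For $p\in j$ put $\gamma_p=s_j+\pi_p-v_j\ge0$.

Let $N_j(t)$ be the number of class $j$ calls that would be present if all were carried, and let $D_j=N_j-\sum_{p\in j}n_p\ge0$. Strong duality gives
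$$cJ_{ub}-\sum_pv_pn_p=q\cdot Z+\sum_js_j(c\rho_j-N_j)+\sum_js_jD_j+\sum_p\gamma_pn_p.\tag{3}$$
Since $\mathbf EN_j(t)\le c\rho_j$, the upper time averages of $\mathbf E[q\cdot Z]$, $\mathbf ED_i$ and $\mathbf E[\gamma_pn_p]$ are at most $C\Gamma$.

Call a class $i$ call *wasted* if it is not carried on a cheapest path. For the length of its holding time, it adds one to $D_i$ or to some $n_p$ with $\gamma_p>0$. The holding time is independent of the routing decision. Hence
$$\text{the long-run rate of wasted calls is at most }C\Gamma.\tag{4}$$

Hazard rates are bounded and the network holds $O(c)$ calls, so the total departure intensity is at most $Cc$. Therefore, after any stopping time, a class $i$ call arrives within time $1/c$ and before any departure with conditional probability at least some constant $\kappa_1>0$. Iterating, a *burst* of $k$ such arrivals, within time $k/c$ and before any departure, has conditional probability at least $\kappa_1^k$.

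### A.2 Proof of (b)

**The logarithmic term.** By Markov's inequality there is an integer $k\le C(\Gamma+1)$ such that the lower time average of $\mathbf P(q\cdot Z(t)<k\pi)$ is at least $1/2$. Each carried class $i$ call reduces $q\cdot Z\ge0$ by at least $\pi$. So a burst of $k$ arrivals that starts when $q\cdot Z<k\pi$ contains a wasted call. By (4),
$$C\Gamma\ge\frac{c\,\kappa_1^k}{2k}.$$
This implies $\Gamma\ge\kappa\log c$. In particular, $\Gamma\ge1$ for large $c$.

**The main term.** Let $1/c\le W\le1$. We call the window $(t,t+W]$ *quiet* if it contains no message and the following condition holds.

- If $f>0$: no request is blocked in the window.
- If $f=0$, and $p^\circ$ is the unique cheapest path of class $i$: no class $i$ call is wasted in the window, and every link of $p^\circ$ has at least $\bar r$ free capacity throughout $[t,t+W]$.

We claim that the upper time average of the probability that the window is not quiet is at most $W(m+C\Gamma)$. If $f>0$, this holds because the blocking rate is at most $\Gamma/f$.

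If $f=0$, consider the first time in $[t,t+W]$ at which a link of $p^\circ$ has less than $\bar r$ free capacity. A burst of $\bar r$ arrivals starting then contains a wasted call. So the probability that such a time exists is at most $\kappa_1^{-\bar r}$ times the expected number of wasted calls in $(t,t+W+\bar r/c]$. The claim follows from (4).

Let $\mathcal G$ be generated by the seed and by all arrival and holding times, except those of class $i$ calls arriving after $t$. Define a *shadow system* that agrees with the real one up to time $t$. After $t$ it has no class $i$ arrivals and no messages, and the other sources follow their usual rules. The shadow system is $\mathcal G$-measurable.

In a quiet window, every call of a class other than $i$ has the same fate in both systems. We show this by induction over events. As long as the fates agree, those sources have the same observations in both systems, so they make the same requests. If $f>0$, each request is accepted in the real system, and hence also in the less loaded shadow system. If $f=0$, the loads differ only on the links of $p^\circ$, and these block nothing in either system.

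Now define
$$Y=c\,q\cdot R-\sum_{p\notin i}\pi_pn_p-\pi N_i=q\cdot Z-\pi D_i+\sum_{p\in i}\gamma_pn_p .$$
The second expression shows that the upper time average of $\mathbf E|Y|$ is at most $C\Gamma$. The first shows that, when the window is quiet,
$$Y(t+W)=Y_0-\pi P.$$
Here $Y_0$ is $\mathcal G$-measurable, and $P$ counts the class $i$ calls that arrive in the window and whose holding times extend beyond it.

The variable $P$ is independent of $\mathcal G$ and is Poisson with mean at least $\kappa cW$. Its point probabilities are therefore at most $C/\sqrt{cW}$. For any $z\ge1$,
$$1\le\mathbf P(\text{not quiet})+\frac{\mathbf E|Y(t+W)|}{z}+\frac{Cz}{\sqrt{cW}}.$$
Averaging over $t$ gives
$$1\le W(m+C\Gamma)+\frac{C\Gamma}z+\frac{Cz}{\sqrt{cW}}.$$
Take $z$ to be a large multiple of $\Gamma$ and $W$ a large multiple of $z^2/c$, so that each of the last two terms is at most $1/4$. If this requires $W>1$, then $\Gamma\ge\kappa\sqrt c$ and we are done. Otherwise $\Gamma^2(m+\Gamma)\ge\kappa c$, so
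$$\Gamma\ge\kappa\min\{c^{1/3},\sqrt{c/m}\}.$$
Together with the logarithmic term, this proves (b). *Q.E.D.*

### A.3 Proof of (c) and (d)

Let $s\ne s'$ be optimal surplus vectors. By (3), the instantaneous revenue loss is at least both $s\cdot(c\rho-N)$ and $s'\cdot(c\rho-N)$. As $t\to\infty$, the $N_j$ converge to independent Poisson variables with means $c\rho_j$. In this limit the expected maximum of the two quantities is
$$\tfrac12\mathbf E|(s-s')\cdot(N-c\rho)|\ge\kappa\sqrt c .$$
For the upper bound we use [1, Lemma 4]: if no link is offered more than its capacity, all blocking probabilities are $O(c^{-1/2})$. The static scheme given by (1) therefore has $\Gamma=O(\sqrt c)$. This proves (c).

For (d), suppose that a static scheme has $\Gamma\le\sqrt c$. The stationary law of $n$ is a product of Poisson laws conditioned on feasibility [5]. By (3), some path $p$ of the contested class has offered load $\varrho\ge\kappa c$ and $\varrho-\mathbf En_p\le C\Gamma$. Since $n_p$ is stochastically dominated by a Poisson variable of mean $\varrho$,
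$$\mathbf E(\varrho-n_p)^+\le C\Gamma+\sqrt\varrho .$$

Let $\mathcal A$ be the event that $p$ has room for a call. Then $\mathbf P(\mathcal A)=\mathbf En_p/\varrho\to1$. With $\phi(z)=\min(z,2\Gamma)$, the product form gives
$$\mathbf E[n_p\phi(q\cdot Z)]=\varrho\,\mathbf E[\phi(q\cdot Z-\pi_p);\mathcal A]\le\varrho\,\mathbf E\phi(q\cdot Z)-\varrho\pi_p\mathbf P(\mathcal A,\ q\cdot Z\le2\Gamma).$$
The last probability is at least $1/2-o(1)$, because $\mathbf E[q\cdot Z]\le\Gamma$. Hence $\kappa c\le2\Gamma(C\Gamma+\sqrt\varrho)$, which proves (d). *Q.E.D.*

## B The Slow Time Scale

We now show that departures occur at nearly their nominal rates. This will let us ignore the ages of calls in Appendices C and D. Fix an epoch.

Write the departure intensity on $p$ as $c(\nu_p+\beta_p(t))$. It is the sum of $h_i(\text{age})$ over the calls on $p$. Let $b_p$ be the indicator that $Z_l<a_{lp}$ for some $l\in B$, and let $\|b\|=\sum_pb_p$.

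The *initial condition* is that $c^{0.5}\le Z_l(0)\le c^{0.61}$ for all $l\in B$. If it fails, set $\vartheta=0$. Otherwise, let $\vartheta$ be the first time in $[0,t_1]$ at which $|\beta|>c^{-0.37}$ or a link outside $B$ has less than $\bar r$ free capacity. If there is no such time, set $\vartheta=t_1$.

**Lemma 5.** *Consider any scheme of the form in Section 3.1. Outside an event of probability $c^{-2}$, the initial condition holds, and $\vartheta=t_1$ provided that*
$$\sup_{0\le t\le\vartheta}|Z(t)|\le c^{0.62}\quad\text{and}\quad\int_{j\wedge\vartheta}^{(j+1)\wedge\vartheta}\|b\|\,dt\le c^{-0.38}\ \ \text{for all integers }j\ge0.\tag{5}$$

**Proof:** *Step 1: concentration.* Let $c\hat\nu_p(t)\le c\lambda_i$ be the intensity of admissions on $p\in i$. The density $g_i=h_i\bar G_i$ has bounded variation. We claim that, with probability at least $1-c^{-2}$, uniformly for $t\in[-t_0,t_1]$,
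$$\begin{aligned}n_p(t)/c&=\int_{-t_0}^t\bar G_i(t-t')\hat\nu_p(t')\,dt'+O(c^{-0.45}),\\ \nu_p+\beta_p(t)&=\int_{-t_0}^tg_i(t-t')\hat\nu_p(t')\,dt'+O(c^{-0.45}).\end{aligned}\tag{6}$$

The number of calls left from earlier epochs at time $-t_0$ is dominated by a Poisson variable of bounded mean. Except with superpolynomially small probability it is at most $\sqrt c$, and we may ignore these calls.

Fix $t$ and, for this step only, reveal each holding time upon admission. Multiplied by $c$, each error in (6) is the terminal value of a martingale with bounded jumps and predictable variation $O(c)$. By Bernstein's inequality for martingales, it exceeds $c^{0.55}$ with probability at most $2e^{-\kappa c^{0.1}}$. Take a union bound over a grid of mesh $1/c$.

It remains to pass between grid points. Except with superpolynomially small probability, every interval of length $1/c$ in the epoch contains at most $\sqrt c$ arrivals and $\sqrt c$ departures. Indeed, both are subsets of Poisson processes of intensity $O(c)$. Within one grid cell, any given age is then passed by at most $\sqrt c$ calls. Since $h_i$ has bounded variation, $n_p$ and the departure intensity change by $O(\sqrt c)$ in the cell. The integrals in (6) change by $O(1/c)$. This proves the claim.

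*Step 2: the warm-up.* On $[-t_0,0]$, (6) gives $n_p\le c(1-c^{-0.4})x_p^*+O(c^{0.55})$. Thus nothing is blocked, and $\hat\nu_p=(1-c^{-0.4})\nu_p$ in this phase. It follows that $Z_l(0)=c^{0.6}R^l+O(c^{0.55})$ for $l\in B$. So the initial condition holds.

*Step 3: occupancies.* On $[0,\vartheta)$ put
$$E_p=\hat\nu_p-\nu_p=\zeta_p-(\nu_p+\zeta_p)b_p.$$
For $0\le t\le\vartheta$, (6) becomes
$$n/c-x^*=\bar G*E+O(c^{-0.4}),\qquad\beta=g*E+O(c^{-0.4}),\tag{7}$$
where the convolutions are on $[0,t]$ and are taken class by class. They commute with $\Pi$, and $(I-\Pi)\zeta=0$.

The second bound in (5) and $\sum_j\bar G_i(j)<\infty$ now give $(I-\Pi)(n/c-x^*)=O(c^{-0.38})$. Also $A(n/c-x^*)=-Z/c$, and $A$ is injective on $\mathcal V$. By the first bound in (5),
$$n/c-x^*=O(c^{-0.38})\quad\text{on }[0,\vartheta].\tag{8}$$
In particular, links outside $B$ keep free capacity of order $c$.

*Step 4: departures.* We use the Paley–Wiener theorem [15, Chapter 2]. It states that if $k\in L^1(\mathbf R_+)$ and its Laplace transform satisfies $1+\tilde k(z)\ne0$ for $\operatorname{Re}z\ge0$, then $1/(1+\tilde k)$ is the transform of a finite measure on $\mathbf R_+$.

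Take $k=\bar G_i-g_i$. Then $1+\tilde k(z)=(z+1)\tilde{\bar G}_i(z)$. This has no zero with $\operatorname{Re}z\ge0$, because $\tilde{\bar G}_i(0)=1/\mu_i$ and $z\tilde{\bar G}_i(z)=1-\tilde g_i(z)\ne0$ for $z\ne0$.

Since $g_i$ is integrable and has bounded variation, $(z+1)\tilde g_i(z)$ is also the transform of a finite measure. Therefore $g_i=\Xi_i*\bar G_i$ for a finite signed measure $\Xi_i$ on $\mathbf R_+$. By (7) and (8), $\beta=O(c^{-0.38})$ on $[0,\vartheta]$. By right-continuity, $\vartheta=t_1$. *Q.E.D.*

We will bound the loss in the following way. Suppose that in every epoch there is a stopping time $\vartheta'\le\vartheta$ with
$$\mathbf P(\vartheta'<t_1)\le Cc^{-2},\qquad\mathbf E\int_1^{t_1}(|Z|+c\|b\|)\mathbb 1\{t<\vartheta'\}\,dt\le C\Delta t_1,\tag{9}$$
where $\Delta\ge1$. Then $\Gamma\le C\Delta$.

To see this, use (3). We have $\gamma_p=0$ on $S$. The time average of $\mathbf ED_j$ is at most $1/\mu_j$ times the rate of lost class $j$ calls. If $s_j>0$, such calls are lost during $[0,\vartheta')$ only through blocking, which has intensity at most $Cc\|b\|$. Times outside $[1,\vartheta')$ form an expected fraction $O(c^{-2})$ of the epoch and generate cost at rate $O(c)$.

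In the remaining appendices, $c\mathcal L\Psi$ denotes the drift before $\vartheta$ of a function $\Psi$ of $n$ and the controller state. Under $\mathcal L$, requests on $p$ occur at rate $\nu_p+\zeta_p$ and departures at rate $\nu_p+\beta_p$, where $|\beta|\le c^{-0.37}=o(c^{-1/3})$.

## C Proof of Proposition 3

In this appendix, $C_0$ and $\kappa_0$ denote constants that depend only on the network.

### C.1 The Average Direction of Blocking

Let $\Omega=\{n\in\mathbf Z^S:Z_l(n)\ge0\ \ \forall l\in B\}$. Let $X_t$ be the symmetric walk on $\Omega$ that jumps by $\pm e_p$ at rate $\nu_p$ each, with jumps out of $\Omega$ suppressed. Denote its generator by $\mathcal L_0$. For $0<\theta\le2$ put $H_\theta=\sum_{l\in B}e^{-\theta Z_l}$. We have
$$\mathcal L_0e^{-\theta Z_l}=e^{-\theta Z_l}\sum_p\nu_p\big[2(\cosh\theta a_{lp}-1)-b_p(e^{\theta a_{lp}}-1)\big].\tag{10}$$
If $b_p=1$, some $l\in B$ has $a_{lp}\ge1$ and $Z_l<\bar r$. Hence
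$$\kappa_0\theta^2H_\theta-C_0\theta\|b\|\le\mathcal L_0H_\theta\le C_0\theta^2H_\theta-\kappa_0\theta\|b\|.\tag{11}$$

**Lemma 6.** *Let $T\ge2$ and $H=H_{1/\sqrt T}$. There are functions $\chi,\bar b:\Omega\to\mathbf R^S$ such that*
$$\mathcal L_0\chi=\bar b-b,\qquad|\bar b|\le C_0,\qquad|\chi|\le C_0\sqrt T\,H.$$
*Moreover, if $\xi\in\mathbf R^S$ satisfies $\langle a_l,\xi\rangle\le0$ for every $l\in B$ with $Z_l(n)\le T$, then*
$$\langle\xi,\bar b(n)\rangle\le C_0T^{-3/5}|\xi|H(n).$$

**Proof:** Define
$$\bar b(n)=\frac1T\int_0^T\mathbf E_nb(X_t)\,dt,\qquad\chi(n)=\int_0^T\Big(1-\frac tT\Big)\mathbf E_nb(X_t)\,dt.$$
Integration by parts gives $\mathcal L_0\chi=\bar b-b$.

Apply the upper bound in (11) with $\theta=2/\sqrt T$. It gives $\mathbf E_nH_\theta(X_t)\le C_0H_\theta(n)$ for $t\le T$, and then
$$\int_0^T\mathbf E_n\|b(X_t)\|\,dt\le C_0\sqrt T\,H_\theta(n)\le C_0\sqrt T\,H(n)^2.\tag{12}$$
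Since $H$ is bounded, this proves the bound on $\chi$. It suffices now to show that
$$\int_0^T\langle\xi,\mathbf E_nb(X_t)\rangle\,dt\le C_0|\xi|\,T^{1/4}\sqrt{\log T}.\tag{13}$$
Indeed, the geometric mean of the bounds (12) and (13) is at most $C_0|\xi|T^{2/5}H(n)$.

*Reduction.* By (10), $e^{-C_0\theta^2t-\theta Z_l(X_t)}$ is a supermartingale. So a link with $Z_l(n)>T$ falls below $\bar r$ by time $T$ with probability $O(e^{-2\sqrt T})$. Removing all such links from the definitions of $\Omega$, $X$ and $b$ changes the integrals in (12) and (13) by $O(1)$ and $O(|\xi|)$, respectively. We may thus assume that $\langle a_l,\xi\rangle\le0$ for every constraint defining $\Omega$.

These inequalities define one of finitely many rational cones. By Carathéodory's theorem, $\xi$ is a nonnegative combination of integer generators of that cone, with coefficients at most $C_0|\xi|$. It is therefore enough to prove (13) for integer vectors $\xi$ from a fixed finite list.

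*A discrete divergence identity.* Let $\varphi(x)=\mathbf P_n(X_t=x)$ for $x\in\mathbf Z^S$, and define
$$\mathcal D(t)=\sum_{\{x,x'\}}\big(\sqrt{\varphi(x)}-\sqrt{\varphi(x')}\big)^2,$$
where the sum is over neighboring pairs in $\Omega$. The set $\Omega$ is closed under decreasing coordinates. If we extend $b$ by zero outside $\Omega$, then $b_p(x)=\mathbb 1_\Omega(x)-\mathbb 1_\Omega(x+e_p)$ for all $x$.

Join $0$ to $\xi$ by a shortest lattice path, with steps $\sigma_je_{p_j}$, where $\sigma_j=\pm1$ and $1\le j\le k$. Let $z_j$ be the lower endpoint of step $j$. Since $x\in\Omega$ implies $x+\xi\in\Omega$, telescoping gives
$$\sum_j\sigma_jb_{p_j}(x+z_j)=\mathbb 1_\Omega(x)-\mathbb 1_\Omega(x+\xi)\le0 .$$
Multiply by $\varphi(x-k\mathbf 1)$ and sum over $x$. With $o_j=z_j+k\mathbf 1\ge0$, we obtain
$$\sum_j\sigma_j\sum_xb_{p_j}(x)\varphi(x-o_j)\le0.$$
Without the shifts $o_j$, the left side would equal $\langle\xi,\mathbf E_nb(X_t)\rangle$. Hence
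$$\langle\xi,\mathbf E_nb(X_t)\rangle\le\sum_j\sum_{x\in\Omega}b_{p_j}(x)\,|\varphi(x)-\varphi(x-o_j)|.$$
A decreasing path from $x\in\Omega$ to $x-o_j$ stays in $\Omega$ and has bounded length. Use the inequality $|\alpha^2-\alpha'^2|\le2\alpha|\alpha-\alpha'|+(\alpha-\alpha')^2$ for $\alpha\ge0$, followed by Cauchy–Schwarz. This yields
$$\langle\xi,\mathbf E_nb(X_t)\rangle\le C_0\Big(\sqrt{\mathbf E_n\|b(X_t)\|\;\mathcal D(t)}+\mathcal D(t)\Big).\tag{14}$$

*Entropy.* The walk is symmetric, so the derivative of the entropy $-\sum\varphi\log\varphi$ is
$$\sum_{x,p:\ x+e_p\in\Omega}\nu_p\big(\varphi(x)-\varphi(x+e_p)\big)\log\frac{\varphi(x)}{\varphi(x+e_p)}\ \ge\ \kappa_0\mathcal D(t).$$
The entropy starts at zero. At time $T$ it is at most $C_0\log T$, because $\mathbf E|X_T-n|\le C_0T$. Thus $\int_0^T\mathcal D\le C_0\log T$. Integrating (14), and using Cauchy–Schwarz and (12), we obtain (13). *Q.E.D.*

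### C.2 A Lyapunov Function

**Lemma 7.** *The constants $\varepsilon,\delta$ can be chosen so that, for large $c$, there is a function $\Psi(n,u)$ with*
$$\kappa e^{\kappa|Z|/\tau}\le\Psi\le Ce^{C|Z|/\tau}$$
*and, before $\vartheta$,*
$$\mathcal L\Psi\le-\kappa(\tau^{-2}+\|b\|)\Psi+C\tau^{-2}.\tag{15}$$

**Proof:** We will choose constants in the order $\eta,\eta_1,T,\varepsilon,\theta,\Lambda,\delta,\sigma$. Until $\delta$ is chosen, $C$ and $\kappa$ may depend on the constants that precede it in this list, but not on $\delta$. Terms $o(1)$ vanish as $c\to\infty$.

*Step 1: the main term.* Let
$$w=y/\tau+u.$$
Up to the factor $\tau$, this is where $y$ will be once the current back-off has run its course. For $w\in\mathcal V$ we have $\langle\Pi v,w\rangle=q\cdot Aw$, because $v_p=\pi_p+s_i$ on $S$. Since $q>0$ on $B$ and $Z\ge0$, we have $q\cdot Z\ge\kappa_0|y|$. Hence
$$\langle\Pi v,w\rangle\ge\kappa_0\sqrt{1+|w|^2}-C_0.$$
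Define
$$F(w)=\sqrt{1+|w|^2}-\eta\langle d,w\rangle.$$
We choose $\eta>0$ so small that $\eta|d|\le1/2$ and, at all states,
$$\langle\Pi v,\nabla F(w)\rangle\ge\kappa_0-\frac{C_0}{1+|w|}.\tag{16}$$

Let $U=\bigoplus_iU_i$. Let $U_0\subset\mathcal V$ be the ball with center $u^\circ=\varepsilon d/(4|d|)$ and radius $\varepsilon/4$. Put
$$\Theta(u)=\frac2\varepsilon\operatorname{dist}(u,U_0)^2,\qquad\Phi(n,u)=F(w)+\Theta(u).$$
The function $\Theta$ is convex and nonnegative, and $\Theta(0)=0$. So it does not increase under B2. Its gradient is a nonnegative multiple of $u-u^\circ$, is $(4/\varepsilon)$-Lipschitz, and is bounded by $C_0$ on $U$.

The projection in B3 does not increase $\Phi$. To see this, let $\bar u$ be the projection of $u'$ onto $U$, and let $u_0$ be the point of $U_0$ nearest to $u'$. The ball of radius $\varepsilon/2$ about $u_0$ lies in $U$, so
$$\langle u'-\bar u,\bar u-u_0\rangle\ge\tfrac\varepsilon2|u'-\bar u|.$$
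It follows that $\Theta(\bar u)\le\Theta(u')-2|u'-\bar u|$, while $F$ is $2$-Lipschitz.

We can now compute the drift of $\Phi$. The drift of $y$ is $u-\Pi v/\tau+O(|\beta|+\|b\|)$. In the drift of $w$, the term $u/\tau$ cancels the decay B2. Arrivals and departures change $w$ by $O(1/\tau)$, and the Hessian of $F$ is $O(1/(1+|w|))$.

Blocked requests on $p$ occur at rate $(\nu_p+\zeta_p)b_p$. Before projection, they therefore give $u$ the drift $\delta\Pi b$. Using (16), we obtain
$$\mathcal L\Phi\le\tau^{-2}\Big(-\kappa_0+\frac{C}{1+|w|}\Big)+\delta\langle\nabla_u\Phi,b\rangle+(C\delta^2+o(1))\|b\|.\tag{17}$$

*Step 2: blocking after a sufficient back-off.* Let $\omega=\varepsilon/(8|d|)$. Let $\psi$ be the function that is $0$ on $(-\infty,\omega]$, is $1$ on $[2\omega,\infty)$, and is linear in between. Define
$$Q=\sum_{l\in B}\psi(\langle a_l,u\rangle)\,e^{-\theta Z_l}.$$
If $\langle a_l,u\rangle\ge\omega$, the drift of $e^{-\theta Z_l}$ is at most $e^{-\theta Z_l}(-\theta\omega+C_0\theta^2+o(1))$. Blocking can only lower this drift. Take $\theta$ to be a small multiple of $\omega$. The decay B2 does not increase $Q$, and a step B3 changes it by at most $C\delta$. Hence
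$$\mathcal LQ\le-\kappa Q+C\delta\|b\|.\tag{18}$$

*Step 3: replacing $b$ by its average.* Let $\xi=\nabla_u\Phi+(\eta/2)\mathbf 1$, so that $|\xi|\le C_0$. Suppose that $Z_l\le T$ and $\langle a_l,u\rangle\le2\omega$. Since $\langle a_l,u^\circ\rangle\ge2\omega$, we have $\langle a_l,\nabla\Theta\rangle\le0$. Since $\langle a_l,d\rangle=\langle a_l,\mathbf 1\rangle\ge1$,
$$\langle a_l,\xi\rangle\le T/\tau+2\omega-\eta/2\le0$$
when $\varepsilon$ is small and $c$ is large.

Consequently, at every state either $\xi$ satisfies the condition of Lemma 6, or $Q\ge e^{-\theta T}$. In both cases
$$\langle\xi,\bar b\rangle\le C_0T^{-3/5}H+CQ.$$

The jump rates of $n$ differ from those of $\mathcal L_0$ by at most $C_0\varepsilon+o(1)$. The values of $H$ at neighboring states are within a factor $C_0$ of each other. The vector $\xi$ changes by $O(1/\tau)$ at a jump of $n$, at speed $O(1/\tau)$ under B2, and by at most $C\delta$ under B3. Lemma 6 therefore gives
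$$\mathcal L\langle\xi,\chi\rangle\le-\langle\xi,b\rangle+\big(C_0T^{-3/5}+C_0\varepsilon\sqrt T+o(1)\big)H+CQ+C\delta\|b\|.\tag{19}$$
Similarly, the lower bound in (11) gives
$$\mathcal L(-\sqrt T\,H)\le\big(-\kappa_0T^{-1/2}+C_0\varepsilon+o(1)\big)H+C_0\|b\|.\tag{20}$$

*Step 4: combining the terms.* Set
$$V=\Phi+\delta\big(\langle\xi,\chi\rangle-\eta_1\sqrt T\,H+\Lambda Q\big).$$
When we add (17)–(20) with these weights, the two inner products with $b$ combine to $-\delta(\eta/2)\|b\|$. Now choose the constants in turn:

- Choose $\eta_1$ with $C_0\eta_1\le\eta/4$.
- Choose $T$ large, and then $\varepsilon$ small, so that the total coefficient of $H$ is negative. This is possible because $T^{-3/5}=o(T^{-1/2})$.
- Choose $\Lambda$ so large that the total coefficient of $Q$ is negative.
- Choose $\delta$ so small that the terms $C\delta^2\|b\|$ total at most $\delta\eta\|b\|/8$.

For large $c$ we then have
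$$\mathcal LV\le\tau^{-2}\Big(-\kappa+\frac C{1+|w|}\Big)-\kappa(\|b\|+H+Q).$$

The jumps of $V$ are bounded. At an admission or departure they are at most $C(1/\tau+H+Q)$. Hence the sum of their squares, weighted by their rates, is at most $C(\tau^{-2}+H+Q+\|b\|)$. For a small constant $\sigma>0$, the function $\Psi=e^{\sigma V}$ thus satisfies
$$\mathcal L\Psi\le\Big[\tau^{-2}\Big(-\kappa+\frac C{1+|w|}\Big)-\kappa\|b\|\Big]\Psi.$$
Finally, $V=F(w)+O(1)$ and $|w|/2\le F(w)\le1+2|w|$. This gives the bounds on $\Psi$. It also shows that $\Psi$ is bounded where $w$ is bounded, and (15) follows. *Q.E.D.*

### C.3 Completion of the Proof

We work on the event that the initial condition holds, so that $\Psi(0)\le\exp(c^{0.28})$. Since $c/\tau^2=\tau$, Lemma 7 bounds the drift of $\Psi$ before $\vartheta$ by
$$-\kappa(\tau+c\|b\|)\Psi+C\tau.\tag{21}$$

First, $\Psi(t\wedge\vartheta)-C\tau(t\wedge\vartheta)$ is a supermartingale. So $\Psi$ has expectation at most $2\exp(c^{0.28})$ at any stopping time not exceeding $\vartheta$. If $|Z|>c^{0.62}$, then $\Psi\ge\exp(c^{0.285})$. The first bound in (5) therefore fails with superpolynomially small probability.

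Second, $\Psi\ge\kappa$. Hence, for each $j$, the process
$$\Psi(t)\exp\Big(\int_j^t(\kappa c\|b\|-C\tau)\,dt'\Big),\qquad t\ge j,$$
stopped at $\vartheta$, is a supermartingale on $\{j<\vartheta\}$. The second bound in (5) thus fails for a given $j$ with probability at most $C\exp(c^{0.28}+C\tau-\kappa c^{0.62})$. A union bound and Lemma 5 give $\mathbf P(\vartheta<t_1)\le2c^{-2}$.

Third, (21) gives
$$\mathbf E[\Psi(t);t<\vartheta]\le e^{-\kappa\tau t}\exp(c^{0.28})+C\le C\qquad\text{for }t\ge1 .$$
Therefore $\mathbf E[|Z(t)|;t<\vartheta]\le C\tau$ for $t\ge1$. Integrating (21) from time $1$ also gives
$$\mathbf E\int_1^{t_1}c\|b\|\,\mathbb 1\{t<\vartheta\}\,dt\le C\tau t_1.$$
So (9) holds with $\vartheta'=\vartheta$ and $\Delta=\tau$. *Q.E.D.*

## D Proof of Proposition 4

Let $x=y-M\Delta d$, so that $|x-\hat x|\le K\Delta$. Call the control *active* when $|\hat x|\ge4K\Delta$. It has three properties.

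1. If it is active, then $|x|\ge3K\Delta$ and $\langle x,\zeta\rangle\ge\varepsilon(|\hat x|-K\Delta-|x|/4)\ge\varepsilon|x|/3$.
2. If it is not active, then $|x|\le5K\Delta$.
3. If $Z_l\le2\Delta$ for some $l\in B$, then $\langle a_l,\hat x\rangle\le(2+K|a_l|-M)\Delta\le-4K\Delta|a_l|$. The control is then active, and $\langle a_l,\zeta\rangle\le-\varepsilon/(4|d|)$.

Let $\vartheta'$ be the minimum of $\vartheta$ and the first time $t\ge0$ at which $Z_l<\bar r$ for some $l\in B$. Before $\vartheta'$ we have $b=0$. The drift of $x$ is then $-\zeta+O(|\beta|)$, and $\Delta|\beta|\le1$. We again work on the event that the initial condition holds.

**The scheme rarely stops early.** For a small constant $\theta>0$, property 3 gives $\mathcal Le^{-\theta Z_l}\le0$ when $Z_l\le2\Delta$. Thus $\mathcal Le^{-\theta Z_l}\le Ce^{-2\theta\Delta}$ at all states. Since $Z_l(0)\ge2\Delta$, the probability that some $Z_l$ falls below $\bar r$ by time $\vartheta$ is at most $Cct_1e^{-2\theta\Delta}$. This is at most $c^{-2}$ if $C_1$ is large.

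Likewise, properties 1 and 2 give $\mathcal Le^{\theta|x|}\le0$ when $|x|>5K\Delta$. Thus $\mathcal Le^{\theta|x|}\le Ce^{5K\theta\Delta}$ at all states. Since $|x(0)|\le Cc^{0.61}$, the probability that $|Z|$ exceeds $c^{0.62}$ by time $\vartheta'$ is at most $c^{-2}$. Lemma 5 now gives $\mathbf P(\vartheta'<t_1)\le Cc^{-2}$.

**Loss.** By properties 1 and 2,
$$\mathcal L|x|^2\le C-\tfrac\varepsilon2|x|\,\mathbb 1\{\text{active}\}.$$
Since $|x(0)|^2\le ct_1$, it follows that
$$\mathbf E\int_0^{\vartheta'}|x|\,\mathbb 1\{\text{active}\}\,dt\le Ct_1.\tag{22}$$
With property 2, this gives $\mathbf E\int_0^{\vartheta'}|Z|\,dt\le C\Delta t_1$. So (9) holds, and $\Gamma\le C\Delta$.

**Messages.** By (22) and property 1, the control is active for an expected time of at most $Ct_1/\Delta$ before $\vartheta'$. Apart from the resets caused by advertisements, $(Z_l-\hat Z_l)^2$ has drift at most $Cc(1+\Delta\mathbb 1\{\text{active}\})$. Each advertisement after time $0$ lowers it by at least $\Delta^2$.

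The expected number of advertisements up to $\vartheta'$ is therefore at most $Cct_1/\Delta^2$. Later advertisements occur at rate $O(c)$, and only on an event of probability $O(c^{-2})$. Hence the message rate is at most $C_2c/\Delta^2$. *Q.E.D.*
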